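\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}

\newcommand{\mat}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Graph Embeddings under Coarsening via a Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph coarsening makes it possible to embed a few relevant vertices without factorizing a matrix as large as the whole network. Fahrbach, Goranci, Peng, Sachdeva, and Wang justified this approach by showing that Gaussian elimination preserves the limiting NetMF matrix on the vertices that remain. We give an elementary proof of their result. Up to fixed constants, each entry is the probability that a random walk stops in a designated way, and eliminating a vertex only skips some steps of the walk. The proof uses no block inversion formula, sums no series, and needs no spectral estimate. It also gives a stronger conclusion: at every finite window size, the coarsened matrix is entrywise at least as close to the limit as the original. The embeddings agree when the terminal block is factorized. If the original statement is read as truncating the SVD \emph{before} restricting to the terminals, then it is false, and we give a counterexample in every dimension.
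\end{abstract}

\section{Introduction}

Many network embeddings represent a vertex by the places that short random walks from it tend to reach. DeepWalk~\citep{Perozzi14} samples such walks. NetMF~\citep{Qiu18} instead collects their statistics in one matrix, takes an entrywise logarithm, and computes a truncated singular value decomposition (SVD). The matrix is usually dense, and most of it is wasted when only a small set of \emph{terminal} vertices matters.

\citet{Fahrbach20} proposed removing non-terminals by Gaussian elimination before the matrix is formed. Their main guarantee, Theorem~4.2 in the arXiv version, concerns geometrically discounted walks. It rests on the fact that the original and coarsened graphs produce the same matrix on the terminals as the window size tends to infinity.

Their argument passes from walks to linear algebra and back. It identifies the graph update with a Schur complement, and shows that Schur complements preserve diagonal dominance. It then sums the walk series of each graph to a matrix inverse, which implicitly requires a convergence argument for the coarsened graph. Finally, it compares the two inverses by quoting the block inversion formula. Our aim is to compare the walks directly, so that all of these steps can be dropped.

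\subsection{Our Contributions}

We prove the matrix identity for every weighted graph, terminal set, discount factor, and degree threshold (Theorem~\ref{thm:main}). The obstacle to a direct comparison is that the matrix entries are normalized by degrees, and elimination changes the degrees. We avoid it by marking a \emph{fixed} amount of stopping weight at the target vertex. The normalization then becomes part of a probability, namely the probability of stopping through the marked weight. Skipping steps of a walk does not affect how it stops, so this probability is preserved. The new degrees are never computed, and the only probabilistic tool is rejection sampling.

Skipping steps also makes a walk shorter. The same proof therefore shows that coarsening can only move a finite-window matrix toward its limit. \citet{Fahrbach20} describe this effect informally when explaining their experiments.

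One qualification is necessary. The original theorem is worded as an equality of embeddings up to rotation, and its proof deduces this from the equality of the terminal blocks. The deduction is valid when those blocks are the matrices being factorized, and we prove that statement for all dimensions at which the truncated SVD is well defined (Corollary~\ref{cor:embedding}). We do not prove the reading in which the whole matrix is first truncated to rank $d$ and then restricted to the terminals, because that reading is false (Proposition~\ref{prop:counter}).

The other theorem of \citet{Fahrbach20}, on random contractions, is independent of this one. Appendix~\ref{app:contraction} contains a condensed version of its proof.

\subsection{Other Related Works}

The link between elimination and random walks is classical. It appears in the Markov chain watched only on a subset~\citep[Section~2.7.1]{AldousFill}, in stochastic complementation~\citep{Meyer89}, and in algorithms that sample Schur complements from walks~\citep{Durfee19}. In circuit theory the operation is called Kron reduction~\citep{Dorfler13}. Watching a chain on a subset preserves visit counts, but it creates self-transitions that the coarsened graph does not have. A proof along those lines must still match the effect of deleting them against the change in degrees.

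The closest argument to ours is the graph transformation method of \citet{Trygubenko06}. They write absorption probabilities as path sums, and show that removing a state preserves them by summing over recrossings and checking the normalization. Lemma~\ref{lem:coupling} is a coupling form of this known principle. Our contribution is to apply it to a fixed marked weight, which yields the embedding theorem and its finite-window refinement together.

Stopping probabilities also give a standard description of personalized PageRank~\citep{Fogaras05}, and \citet{Vattani11} construct smaller graphs that preserve it. \citet{Kothapalli23} studies graph diffusion under elimination using the block inversion formula. An asymptotic relative of our finite-window bound is the result of \citet{Milaszewicz87} that elimination can speed up nonnegative Jacobi iterations.

\section{Preliminaries}

Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with $m$ edges of positive weight. Write $\mat{A}$ for its adjacency matrix and $\mat{D}$ for its diagonal matrix of weighted degrees. NetMF requires $\mat{D}$ to be invertible, so $G$ has no isolated vertices. We take $G$ to be loopless for now, and handle loops after the main proof.

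For a discount factor $\theta\in(0,1)$ and a window size $W$, define
\[
\mat{N}_W(G):=\sum_{i=1}^{W}\theta^i\,\mat{D}^{-1}\left(\mat{A}\mat{D}^{-1}\right)^i .
\]
NetMF factorizes $\log^+\mat{N}_W(G)$, where $\log^+(y):=\log\max(my,1)$ acts on each entry. Here $m$ always refers to the original graph. A \emph{rank-$d$ embedding} of a matrix is $\mat{Q}_d\mat{\Sigma}_d^{1/2}$, where $\mat{\Sigma}_d$ holds its $d$ largest singular values and $\mat{Q}_d$ holds corresponding left singular vectors. A \emph{rotation} is right multiplication by an orthogonal matrix.

A \emph{graph with slack} $\Gamma$ has symmetric weights $w(u,v)\ge0$, with $w(u,u)=0$, and a slack $s(u)>0$ at every vertex. Put
\[
c(u):=s(u)+\sum_v w(u,v).
\]
Let $\mat{A}_\Gamma$ be the matrix of weights and let $\mat{D}'_\Gamma$ be the diagonal matrix with entries $c(u)$. The matrix of $\Gamma$ is $\mat{D}'_\Gamma-\mat{A}_\Gamma$.

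\section{The Graph Coarsening Algorithm}
\label{sec:algorithm}

This section recalls the algorithm \textsc{SchurComplement} of \citet{Fahrbach20}. It starts from the graph $\widehat{G}$ whose matrix is $\mat{D}-\theta\mat{A}$. Thus $\widehat G$ has weights $\theta\mat{A}_{u,v}$ and slacks $(1-\theta)\mat{D}_{u,u}$, and $\mat{D}'_{\widehat G}=\mat{D}$.

\begin{definition}[Elimination]
To eliminate a vertex $x$ from a graph with slack, delete $x$ and, for all remaining $u\ne v$, set
\begin{equation}
\label{eq:rule}
w'(u,v):=w(u,v)+\frac{w(u,x)\,w(x,v)}{c(x)},
\qquad
s'(u):=s(u)+\frac{w(u,x)\,s(x)}{c(x)}.
\end{equation}
\end{definition}

Note that slacks never decrease. Given terminals $T\subseteq V$ and a threshold $\Delta$, the algorithm keeps eliminating a non-terminal with the fewest neighbors, for as long as that number is at most $\Delta$. Our analysis allows any sequence of eliminations.

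Although Section~\ref{sec:guarantees} uses only Eq.~\eqref{eq:rule}, it is quick to confirm that this rule computes a Schur complement. Let $\mat{M}$ be the matrix of the graph, whose row sums are the slacks, and let $u\neq x$. The quantity $\mat{M}_{u,v}-\mat{M}_{u,x}\mat{M}_{x,v}/\mat{M}_{x,x}$ equals $-w'(u,v)$ for $v\notin\{u,x\}$, vanishes for $v=x$, and sums over $v$ to $s'(u)$.

\section{Guarantees for Graph Embeddings}
\label{sec:guarantees}

We now state and prove the main theorem. Let $H$ be obtained from $\widehat G$ by eliminating any sequence of non-terminals, and let $U\supseteq T$ be its vertex set. The embedding NetMFSC of \citet{Fahrbach20} factorizes $\log^+\mat{N}_W(H)$, where
\[
\mat{N}_W(H):=\sum_{i=1}^{W}\mat{D}_H'^{-1}\left(\mat{A}_H\mat{D}_H'^{-1}\right)^i+\mat{D}_H'^{-1}-\mat{D}^{-1}_{U,U}.
\]
We index the last term by $U$ rather than $T$ so that the formula also makes sense when some non-terminals survive.

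\begin{theorem}
\label{thm:main}
For all $a,b\in U$, the entries $\mat{N}_W(G)_{a,b}$ and $\mat{N}_W(H)_{a,b}$ converge to the same finite limit $L_{a,b}$ as $W\to\infty$. Moreover, for every $W\ge0$,
\begin{equation}
\label{eq:main}
L_{a,b}-\frac{\theta^{W+1}}{(1-\theta)\mat{D}_{b,b}}
\;\le\;\mat{N}_W(G)_{a,b}\;\le\;\mat{N}_W(H)_{a,b}\;\le\;L_{a,b}.
\end{equation}
\end{theorem}

Fix $a,b\in U$, and let $s_0:=(1-\theta)\mat{D}_{b,b}$ be the initial slack of $b$. Since $s(b)\ge s_0$ throughout the algorithm, the following game can be played on every graph from $\widehat G$ to $H$, with the same $s_0$.

\begin{definition}[Stopping Game]
A token starts at $a$. At a vertex $u$ it draws one option with probability proportional to weight: \emph{move to $v$} has weight $w(u,v)$, and \emph{stop} has weight $s(u)$. At $b$, a part $s_0$ of the stopping weight counts as a \emph{win}. Every other stop is a \emph{loss}.
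\end{definition}

The proof needs one fact about this game.

\begin{lemma}
\label{lem:coupling}
Let $\Gamma'$ be obtained from $\Gamma$ by eliminating $x\notin\{a,b\}$. A random play on $\Gamma$ can be turned into a correctly distributed play on $\Gamma'$ that has the same result and no more moves.
\end{lemma}

\begin{proof}
Cut the play on $\Gamma$ into \emph{rounds}. A round is one draw at a vertex $u\ne x$, together with the next draw if the first one moved the token to $x$. As $x$ has no loop, no round ends with a move to $x$. Whatever happened earlier, a round that starts at $u$ satisfies
\begin{align*}
\Pr[\text{it ends with a move to }v]&=\frac{w(u,v)}{c(u)}+\frac{w(u,x)}{c(u)}\cdot\frac{w(x,v)}{c(x)}=\frac{w'(u,v)}{c(u)}\qquad(v\ne u,x),\\
\Pr[\text{it ends with a stop}]&=\frac{s(u)}{c(u)}+\frac{w(u,x)}{c(u)}\cdot\frac{s(x)}{c(x)}=\frac{s'(u)}{c(u)}.
\end{align*}
No win occurs at $x$, so the round wins with probability $s_0/c(u)$ if $u=b$, and never otherwise. Up to the common factor $1/c(u)$, these are exactly the weights of the options at $u$ in $\Gamma'$.

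The only other possibility is the round $u\to x\to u$, which has probability less than one and leaves the token where it was. Discard all such rounds. Repeating a trial until it is not discarded selects among the other outcomes in proportion to their probabilities. Hence the rounds that we keep form a play on $\Gamma'$. This play has the same result, and each of its moves uses up at least one move on $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_W(\Gamma)$ be the probability of winning on $\Gamma$ with at most $W$ moves. To win with exactly $i$ moves, the token must be at $b$ after $i$ moves and then draw the win. Therefore
\[
p_W(\Gamma)=\sum_{i=0}^{W}\left[\left(\mat{D}_\Gamma'^{-1}\mat{A}_\Gamma\right)^i\right]_{a,b}\frac{s_0}{c(b)}
=s_0\sum_{i=0}^{W}\left[\mat{D}_\Gamma'^{-1}\left(\mat{A}_\Gamma\mat{D}_\Gamma'^{-1}\right)^i\right]_{a,b}.
\]
Taking $\Gamma=\widehat G$ and $\Gamma=H$ gives
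\begin{equation}
\label{eq:entries}
\mat{N}_W(G)_{a,b}=\frac{p_W(\widehat G)}{s_0}-(\mat{D}^{-1})_{a,b},
\qquad
\mat{N}_W(H)_{a,b}=\frac{p_W(H)}{s_0}-(\mat{D}^{-1})_{a,b}.
\end{equation}
Apply Lemma~\ref{lem:coupling} to each elimination in turn. The games on $\widehat G$ and $H$ then have the same winning probability $p$, and a win on $H$ takes no more moves. Each draw on $\widehat G$ is a move with probability $\theta$, so that game has more than $W$ moves with probability $\theta^{W+1}$. Thus
\[
p-\theta^{W+1}\le p_W(\widehat G)\le p_W(H)\le p .
\]
By Eq.~\eqref{eq:entries}, this is Eq.~\eqref{eq:main} with $L_{a,b}:=p/s_0-(\mat{D}^{-1})_{a,b}$. Both limits follow.
\end{proof}

If $G$ has loops, include them in the initial game as moves from $u$ to $u$ of weight $\theta\mat{A}_{u,u}$. Discarding these moves gives the game on the loopless graph with matrix $\mat{D}-\theta\mat{A}$, and the proof continues as before.

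It remains to pass from matrices to embeddings. A rank-$d$ embedding is ambiguous, even without coarsening, if the singular values have a \emph{tie} $\sigma_d=\sigma_{d+1}>0$. We treat singular values beyond the size of a matrix as zero, and pad embeddings with zero columns accordingly.

\begin{corollary}
\label{cor:embedding}
For all $G$, $T$, $\theta$, and $\Delta$, the terminal blocks of $\log^+\mat{N}_W(G)$ and $\log^+\mat{N}_W(H)$ converge to the same matrix $\mat{X}$. For every $d$, each limit point of their rank-$d$ embeddings is a rank-$d$ embedding of $\mat{X}$. Unless $\mat{X}$ has a tie at $d$, the two limiting embeddings are therefore equal up to rotation.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} because $\log^+$ is continuous and acts entrywise. The SVD factors of a convergent sequence are bounded, and each of their limit points is an SVD of the limit. This gives the second claim. Without a tie, two rank-$d$ embeddings of $\mat{X}$ differ only in the choice of an orthonormal basis for each retained singular subspace, which is a rotation.
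\end{proof}

\section{A Counterexample for Early Truncation}

Corollary~\ref{cor:embedding} restricts to the terminals and then truncates the SVD. When all non-terminals are eliminated, this is exactly what NetMFSC computes on $H$. We now show that the two operations cannot be exchanged on $G$.

\begin{proposition}
\label{prop:counter}
For every $d\ge1$, there is a graph $G$ with $d$ terminals such that, for $\theta=1/2$ and $\Delta=1$, the limiting rank-$d$ NetMF embedding of all of $G$ sends every terminal to zero, while the limiting NetMFSC embedding sends the terminals to nonzero orthogonal vectors.
\end{proposition}

\begin{proof}
Let $G$ consist of $m=2d$ disjoint edges. Give $d$ \emph{heavy} edges weight $m/6$, and give the other $d$ \emph{light} edges weight $m/12$. Take one endpoint of each heavy edge as a terminal. On an edge of weight $t$, the matrix $\mat{A}\mat{D}^{-1}$ swaps the endpoints, so the corresponding block of $\mat{N}_W(G)$ tends to $\frac{1}{3t}\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. With $\ell:=\log2$, applying $\log^+$ gives the blocks
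\[
\ell\begin{pmatrix}1&2\\2&1\end{pmatrix}\ \text{on heavy edges},
\qquad
\ell\begin{pmatrix}2&3\\3&2\end{pmatrix}\ \text{on light edges}.
\]
Their singular values are $3\ell,\ell$ and $5\ell,\ell$, respectively. The top $d$ singular vectors are therefore supported on light edges, and every terminal is sent to zero.

The algorithm eliminates all non-terminals, so Theorem~\ref{thm:main} gives $\log^+\mat{N}_W(H)\to\ell\,\mat{I}_d$. A rank-$d$ embedding of this matrix has orthogonal rows of length $\sqrt{\ell}$. Neither limiting matrix has a tie at $d$, so the conclusions are the same if the SVD is taken before the limit.
\end{proof}

Assuming connectivity does not help. For a single edge of weight $1/6$, with one terminal and $d=1$, the same calculation gives the terminal squared length $3\ell/2$ in $G$ and $\ell$ in $H$.

\section{Conclusion}

Once a fixed part of the slack is marked, the entries of the NetMF and NetMFSC matrices measure the chance of winning one and the same game. Elimination shortens this game without changing its result. That observation proves the limiting identity of \citet{Fahrbach20} and extends it to an inequality at every window size. The embedding that coarsening preserves is the one computed from the terminal block, which can differ from the terminal rows of a low-rank embedding of the whole graph.

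\appendix

\section{The Guarantee for Random Contractions}
\label{app:contraction}

The algorithm \textsc{RandomContraction} chooses $x$ and updates the slacks as in Section~\ref{sec:algorithm}, but it updates the weights differently. Let $\delta:=\sum_v w(x,v)$. If $\delta>0$, it picks a neighbor $z$ with probability $w(x,z)/\delta$ and, for every other neighbor $v$, increases $w(z,v)$ by
\[
\frac{w(x,z)\,w(x,v)}{w(x,z)+w(x,v)}\cdot\frac{\delta}{c(x)} .
\]
It then deletes $x$. The following is Theorem~3.2 of \citet{Fahrbach20}, and the proof is theirs, carried out one edge at a time. Arithmetic, drawing a uniform random number, and looking up an edge by its endpoints each count as one step.

\begin{theorem}
\textsc{RandomContraction} runs in $O(m\log n)$ time and returns a graph that contains $T$ and has at most $m$ edges. Conditioned on the current graph, each iteration produces the Schur complement that eliminates $x$ in expectation.
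\end{theorem}

\begin{proof}
A pair $\{u,v\}$ of neighbors of $x$ gains weight exactly when $z\in\{u,v\}$, which has probability $(w(x,u)+w(x,v))/\delta$. The gain is the same in both cases, so its expectation is $w(x,u)w(x,v)/c(x)$, as in Eq.~\eqref{eq:rule}.

No terminal is ever deleted. An iteration removes the $\deg(x)$ edges at $x$ and creates at most that many, so there are never more than $m$ edges. Keep the non-terminals in doubly linked lists indexed by degree. Scanning the lists from degree zero finds $x$, and only neighbors of $x$ change lists, so an iteration takes $O(1+\deg(x))$ time. When $k$ non-terminals remain, the choice of $x$ gives $\deg(x)\le2m/k$. Since $n\le2m$, the total time is $O\bigl(\sum_{k=1}^{n}(1+2m/k)\bigr)=O(m\log n)$.
\end{proof}

\end{document}
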